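# A Short Proof of Ioffe's Formula for the Lower Second Order Epi-derivative of a Composite Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ioffe's formula gives the lower second order epi-derivative of $g(F(x))$, where $g$ is a proper convex function and $F$ is a $C^1$ map between Banach spaces which is twice differentiable at the reference point. We give a short proof of it under Ioffe's regularity hypothesis and, for lower semicontinuous $g$, also under Robinson's condition. The proof consists of one geometric series and one convex combination. Beyond differential calculus it uses only the Baire and Hahn–Banach theorems.

## 1. INTRODUCTION

Let $X$ and $Y$ be real Banach spaces. The object of this note is the function

$$f(x)=g(F(x)).$$

Here $F$ maps a neighborhood of $\bar x\in X$ into $Y$, is of class $C^1$, and has a second Fréchet derivative at $\bar x$. The function $g:Y\to(-\infty,+\infty]$ is convex and finite at $\bar y=F(\bar x)$. For $x^*\in X^*$, the lower second order epi-derivative of $f$ is

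$$f''_-(\bar x,x^*;h)=\liminf_{t\to+0,\ h'\to h}\frac{f(\bar x+th')-f(\bar x)-t\langle x^*,h'\rangle}{t^2}.$$

Rockafellar [14] and Cominetti [4] computed second order epi-derivatives for special classes of outer functions. A more recent finite dimensional result of this type, for parabolically regular $g$, is in [10]. Ioffe [8, Theorem 1] found a formula for $f''_-$ which requires no second order property of $g$. It says that, under a first order regularity hypothesis, $F$ may be replaced by a second order model in the lower limit above.

The difficulty is that an error of order $o(t^2)$ in the argument of $g$ may change its value to $+\infty$. Ioffe removes such errors by a "basic lemma". He moves toward a point of relative continuity of $g$, returns to the span of the domain by Ljusternik's theorem, and then estimates the combined effect of the two corrections.

A note added in proof to [8] records Penot's observation that Robinson's condition can be used instead; see also Penot's study [11] of composite problems. For lower semicontinuous $g$, the shortest route known to me is then to apply Robinson's stability theorem [13] to the inclusion $(F(x),\alpha)\in\operatorname{epi}g$, as is done for second order tangent sets in [2, 3]. The work in that route lies in the stability theorem. Its standard proof combines the Robinson–Ursescu theorem [12, 15] with a perturbation theorem for metric regularity [5, 7].

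The proof below uses none of these theorems, nor the open mapping theorem, and it establishes no distance estimate. We fix one bounded convex set on which the relevant convex function is bounded above, and show that it meets the graph of every small Lipschitz map. Mixing a point of this set into the difference quotient with weight $\varepsilon t^2$ removes the error exactly, at a cost $O(\varepsilon)$. This one step gives both equalities in Ioffe's formula. It needs no subgradient of $g$, so the first order part of the theorem can be deduced from the formula afterwards.

The ingredients have known sources. Taking a convex combination with a small weight is Ioffe's idea. Our lemma belongs to the family of coincidence theorems of Ljusternik–Graves type [1, 6], and I do not claim it as a new fact. Its proof is the successive approximation of Banach and Graves [7], written as a convex series as in [9, 12, 15]. The contribution is the reduction of the whole theorem to this single iteration.

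Section 2 states the theorem and Section 3 proves it.

## 2. THE MAIN THEOREM: STATEMENT AND COMMENTS

We keep the notation of [8]:

$$A=F'(\bar x),\qquad w(h)=\tfrac12F''(\bar x)(h,h),$$

$$\Omega(x^*)=\{y^*\in\partial g(\bar y):A^*y^*=x^*\},$$

$$K(x^*)=\{h\in X:\langle y^*,Ah\rangle\le\langle x^*,h\rangle\ \text{ for all }y^*\in\partial g(\bar y)\}.$$

Let $L$ be the closed linear span of $\operatorname{dom}g-\bar y$. A convex set $P\subset Y$ is called *absorbing* if for every $y\in Y$ there is an $s>0$ with $sy\in P$. We consider two regularity conditions, those of Ioffe and of Robinson.

**(H)** $\operatorname{Im}A+L=Y$, and for some $\tilde u\in X$ the restriction of $g$ to $\bar y+L$ is finite and continuous at $\bar y+A\tilde u$.

**(R)** $g$ is lower semicontinuous on $Y$, and $\operatorname{dom}g-\bar y+\operatorname{Im}A$ is absorbing.

**THEOREM.** *Assume (H) or (R), and let $x^*\in X^*$. Then for every $h\in X$*

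$$\begin{aligned}
f''_-(\bar x,x^*;h)&=\liminf_{\substack{t\to+0,\ h'\to h\\ w\to w(h)}}\frac{g(\bar y+tAh'+t^2w)-g(\bar y)-t\langle x^*,h'\rangle}{t^2}\\
&=\liminf_{t\to+0,\ h'\to h}\frac{g(\bar y+tAh'+t^2w(h))-g(\bar y)-t\langle x^*,h'\rangle}{t^2}.
\end{aligned}\tag{2.1}$$

*Exactly one of the following holds:*

(a) *$f''_-(\bar x,x^*;h)=-\infty$ for some $h$;*

(b) *$\Omega(x^*)\ne\emptyset$.*

*Finally, $f''_-(\bar x,x^*;h)<\infty$ implies $h\in K(x^*)$.*

The case (H) contains Theorem 1 of [8] in full. There (2.1) is asserted only in case (b), and $g$ is also assumed lower semicontinuous at $\bar y$. Neither restriction is needed here.

*Remark.* The lower semicontinuity in (R) cannot be weakened to lower semicontinuity at $\bar y$. Let $\ell$ be a discontinuous linear functional on an infinite dimensional $Y$, and let $\ell(e)=1$. Take $g=|\ell|$, $X=\mathbb R$, $F(x)=x^2e$, $\bar x=0$ and $x^*=0$. Then $g$ is finite everywhere and lower semicontinuous at $0$, and $f''_-(0,0;h)=h^2$. But the first lower limit in (2.1) is $0$, because $\ker\ell$ is dense.

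## 3. PROOF OF THE THEOREM

We denote the closed unit balls by $B_X$ and $B_Y$.

**LEMMA.** *Let $C\subset B_X\times B_Y$ be a closed convex set whose projection $P$ to $Y$ is absorbing. Then there is a $\delta>0$ such that $C$ meets the graph of every $\delta$-Lipschitz map $\rho:B_X\to Y$ with $\|\rho(0)\|\le\delta$.*

*Proof.* The multiples $n(\overline P\cap-\overline P)$, $n\ge1$, are closed, convex and symmetric, and they cover $Y$. By Baire's theorem, $4\delta B_Y\subset\overline P$ for some $\delta>0$.

Given $\rho$, we choose points $c_1,c_2,\ldots$ of $C$ so that the sums $(x_n,y_n)=\sum_{i=1}^n2^{-i}c_i$ satisfy

$$\|\rho(x_n)-y_n\|\le2^{1-n}\delta.\tag{3.1}$$

This holds for the empty sum $(x_0,y_0)=(0,0)$. If it holds for $n$, then $2^{n+1}(\rho(x_n)-y_n)\in\overline P$. Choose $c_{n+1}\in C$ whose second component is within $\delta$ of this vector. Then

$$\|\rho(x_{n+1})-y_{n+1}\|\le\|\rho(x_{n+1})-\rho(x_n)\|+\|\rho(x_n)-y_{n+1}\|\le2^{-n-1}\delta+2^{-n-1}\delta,$$

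which is (3.1) for $n+1$. The point $(x,y)=\sum_{i\ge1}2^{-i}c_i$ lies in $C$, since $C$ is bounded, closed and convex. By (3.1), $y=\rho(x)$. ∎

*Proof of the Theorem.* We may assume that $\bar x=0$, $\bar y=0$ and $g(0)=0$. Put

$$G(u,v)=g(Au+v)-\langle x^*,u\rangle,\qquad\Delta_t(k,w)=t^{-2}G(tk,t^2w).$$

The function $G$ is convex on $X\times Y$, and $G(0,0)=0$.

**1. The set $C$.** We take

$$C=\{(u,v)\in B_X\times B_Y:Au+v\in D\},$$

where $D$ is a closed convex set on which $g$ is bounded above, chosen as follows.

Under (H), let $D=A\tilde u+\eta(B_Y\cap L)$ with a small $\eta>0$, and multiply the norm of $X$ by a constant so that $\|\tilde u\|<1$. Any $y\in Y$ can be written as $Au+z$ with $z\in L$. Then $(\tilde u-su,sy)\in C$ for small $s>0$.

Under (R), let $D=\{y:g(y)\le1\}$. For any $y\in Y$ there are $u\in X$ and $\sigma>0$ with $g(Au+\sigma y)<\infty$. By convexity, $s(u,\sigma y)\in C$ for small $s>0$.

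In both cases the lemma applies to $C$, and $G\le M$ on $C$ for some finite $M$.

**2. The formula.** Fix $h$, and let $W_t$ be either of the two families of maps

$$W_t(k)=t^{-2}\big(F(tk)-tAk\big),\qquad W_t(k)\equiv w(h).$$

Both have the following properties:

(i) $W_t(k)\to w(h)$ as $t\to+0$ and $k\to h$;

(ii) on any fixed ball, the Lipschitz constant of $tW_t$ tends to $0$ as $t\to+0$.

For the first family, (i) is Taylor's formula, and (ii) holds because the derivative of $tW_t$ at $k$ is $F'(tk)-A$. For the second family both are trivial. Set

$$a=\liminf_{t\to+0,\ k\to h,\ w\to w(h)}\Delta_t(k,w),\qquad b=\liminf_{t\to+0,\ k\to h}\Delta_t(k,W_t(k)).$$

Then $a$ is the middle term of (2.1), while $b$ is its first or last term according to the choice of $W_t$. By (i), $a\le b$. So it suffices to prove $b\le a$, and we may assume $a<\infty$.

Take $t_n\to+0$, $h_n\to h$ and $w_n\to w(h)$ with $\Delta_{t_n}(h_n,w_n)\to a$. Fix $\varepsilon>0$ and put $\lambda_n=\varepsilon t_n^2$. For large $n$ we have $\lambda_n<1$ and can define, for $u\in B_X$,

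$$k_n(u)=(1-\lambda_n)h_n+\varepsilon t_nu,\qquad\rho_n(u)=\varepsilon^{-1}\big[W_{t_n}(k_n(u))-(1-\lambda_n)w_n\big].$$

Note that $k_n(u)\to h$ uniformly on $B_X$. By (i), $\rho_n(0)\to0$. The Lipschitz constant of $\rho_n$ is at most that of $t_nW_{t_n}$ on $h+B_X$, so it tends to $0$ by (ii).

For large $n$ the lemma therefore gives $(u_n,v_n)\in C$ with $v_n=\rho_n(u_n)$. With $h_n'=k_n(u_n)$, this says that

$$\big(t_nh_n',\ t_n^2W_{t_n}(h_n')\big)=(1-\lambda_n)\big(t_nh_n,\ t_n^2w_n\big)+\lambda_n(u_n,v_n).$$

Apply the convex function $G$ and divide by $t_n^2$:

$$\Delta_{t_n}\big(h_n',W_{t_n}(h_n')\big)\le(1-\lambda_n)\Delta_{t_n}(h_n,w_n)+\varepsilon M.$$

Since $h_n'\to h$ and $\lambda_n\to0$, we get $b\le a+\varepsilon M$, also when $a=-\infty$. Letting $\varepsilon\to0$ proves (2.1).

**3. The alternative.** Suppose first that $G(u,0)<0$ for some $u$. By convexity, as $t\to+0$,

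$$\Delta_t(t^{1/2}u,0)=t^{-2}G(t^{3/2}u,0)\le t^{-1/2}G(u,0)\to-\infty.$$

Since $w(0)=0$, formula (2.1) gives (a) with $h=0$.

Otherwise the convex function $\varphi(v)=\inf_uG(u,v)$ vanishes at $0$. The lemma, applied to constant maps, shows that $\varphi\le M$ on $\delta B_Y$. Hence $\varphi$ is continuous at $0$ and, by the Hahn–Banach theorem, has a subgradient $y^*$ there:

$$g(Au+v)-\langle x^*,u\rangle\ge\langle y^*,v\rangle\qquad\text{for all }u\in X,\ v\in Y.$$

Taking $u=0$ gives $y^*\in\partial g(0)$. Taking $v=-Au$ gives $\langle A^*y^*-x^*,u\rangle\ge0$ for all $u$, so $A^*y^*=x^*$. Thus (b) holds.

**4. The remaining assertions.** For every $y^*\in\partial g(0)$,

$$\Delta_t(k,w)\ge t^{-1}\langle A^*y^*-x^*,k\rangle+\langle y^*,w\rangle.\tag{3.2}$$

If $y^*\in\Omega(x^*)$, then (2.1) and (3.2) give $f''_-(\bar x,x^*;h)\ge\langle y^*,w(h)\rangle>-\infty$ for all $h$. So (b) excludes (a).

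If $h\notin K(x^*)$, then $\langle A^*y^*-x^*,h\rangle>0$ for some $y^*\in\partial g(0)$. The right side of (3.2) then tends to $+\infty$ as $t\to+0$, $k\to h$ and $w\to w(h)$. Hence $f''_-(\bar x,x^*;h)=+\infty$. ∎

## REFERENCES

1. A. V. Arutyunov, Covering mappings in metric spaces and fixed points, *Dokl. Math.* **76** (2007), 665–668.
2. J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.
3. R. Cominetti, Metric regularity, tangent sets, and second-order optimality conditions, *Appl. Math. Optim.* **21** (1990), 265–287.
4. R. Cominetti, On pseudo-differentiability, *Trans. Amer. Math. Soc.* **324** (1991), 843–865.
5. A. V. Dmitruk, A. A. Milyutin, and N. P. Osmolovskii, Lyusternik's theorem and the theory of extrema, *Russian Math. Surveys* **35**, no. 6 (1980), 11–51.
6. A. L. Dontchev and H. Frankowska, Lyusternik–Graves theorem and fixed points, *Proc. Amer. Math. Soc.* **139** (2011), 521–534.
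7. L. M. Graves, Some mapping theorems, *Duke Math. J.* **17** (1950), 111–114.
8. A. D. Ioffe, Variational analysis of a composite function: A formula for the lower second order epi-derivative, *J. Math. Anal. Appl.* **160** (1991), 379–405.
9. G. J. O. Jameson, Convex series, *Proc. Cambridge Philos. Soc.* **72** (1972), 37–47.
10. A. Mohammadi and M. E. Sarabi, Twice epi-differentiability of extended-real-valued functions with applications in composite optimization, *SIAM J. Optim.* **30** (2020), 2379–2409; arXiv:1911.05236.
11. J.-P. Penot, Optimality conditions in mathematical programming and composite optimization, *Math. Programming* **67** (1994), 225–245.
12. S. M. Robinson, Regularity and stability for convex multivalued functions, *Math. Oper. Res.* **1** (1976), 130–143.
13. S. M. Robinson, Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems, *SIAM J. Numer. Anal.* **13** (1976), 497–513.
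14. R. T. Rockafellar, First- and second-order epi-differentiability in nonlinear programming, *Trans. Amer. Math. Soc.* **307** (1988), 75–108.
15. C. Ursescu, Multifunctions with convex closed graph, *Czechoslovak Math. J.* **25** (1975), 438–441.
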